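# A Dai–Liao method attaining the conjugate gradient rate for strongly monotone gradient equations with a compact nonsmooth part

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $F(x)=0$ in a Hilbert space, where $F$ is the gradient of a function whose curvature lies between $I$ and $I+G$ for an unknown compact operator $G$. Only values of $F$ are available, and $F$ need not be differentiable at the solution. Suppose that the eigenvalues of $G$ are $O(j^{-a})$ and that $F$ has a directional derivative at the solution with remainder $O(\|d\|^{1+\alpha})$. We give a method based on the Dai–Liao conjugacy condition that reaches residual $\varepsilon$ within $(1+o(1))\ln(1/\varepsilon)/(a\ln\ln(1/\varepsilon))$ evaluations, independently of the dimension. In infinite dimensions, no deterministic method has a smaller worst-case leading term, even for linear equations. We also treat strongly monotone Lipschitz gradients that differ from a self-adjoint operator by a map with relatively compact difference quotients. Under directional differentiability at the solution alone, these can be solved with a convergence factor arbitrarily close to the conjugate gradient factor of the essential spectrum, assumed known.

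**Mathematics Subject Classification** 65J15 · 65H10 · 49J52 · 90C53

## 1 Introduction

This paper concerns the equation

$$F(x)=0, \tag{1}$$

where $H$ is a real Hilbert space, possibly $R^n$, and $F=\nabla f:H\to H$ is strongly monotone and Lipschitz continuous. After scaling,

$$\langle F(u)-F(v),u-v\rangle\ge\|u-v\|^2,\qquad \|F(u)-F(v)\|\le L\|u-v\|. \tag{2}$$

There is a unique solution $x^*$, and $\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|$.

For linear equations, the speed of the conjugate gradient (CG) method depends on how the spectrum clusters, whatever the dimension. Hayes [8] proved superlinear convergence for compact perturbations of the identity, and Winther [23] related the rate to the eigenvalues of the perturbation. More generally, compact perturbations do not change the optimal asymptotic convergence factor of polynomial iterations [14].

Nonlinear CG methods try to retain this behavior through a conjugacy condition. Write $F_k=F(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=F_k-F_{k-1}$. Dai and Liao [5] required the search direction to satisfy

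$$\langle d_k,y_{k-1}\rangle=-t\langle F_k,s_{k-1}\rangle, \tag{3}$$

which for $t=1$ is the condition of Perry [15]. Zhang et al. [24] and Wei et al. [22] corrected the secant equation by multiples of

$$\vartheta_{k-1}=2\big(f(x_{k-1})-f(x_k)\big)+\langle F_{k-1}+F_k,s_{k-1}\rangle. \tag{4}$$

Waziri, Ahmed and Sabi'u [21] combined (3) and (4), with $\frac12\|F\|^2$ in place of $f$, into a derivative-free method for large systems. Their convergence theorem assumes a continuous symmetric positive definite Jacobian and gives no rate. Their first test problem, $F_i(x)=2x_i-\sin|x_i|$, is not differentiable at its solution. This raises the question of whether the dimension-independent speed of linear CG can be obtained from values of $F$ when there is no Jacobian to approximate.

The superlinear results known to us need more smoothness or more information. Sachs [18] and Griewank [7] proved superlinear convergence of Broyden-type methods in Hilbert space when $F$ is differentiable at the solution. Semismooth Newton methods [10,17], including the recent lazy variant of Alphonse et al. [2], evaluate generalized derivatives. Potra et al. [16] treated secant methods for general semismooth equations in one variable, and for composite equations in several variables. The methods of [9,12,20] also use a known decomposition into smooth and nonsmooth parts. Charisopoulos and Davis [4] obtained superlinear steps from linear equations that the solution nearly satisfies. In $R^n$, their step uses up to $n$ generalized gradients, and the constant in their estimate is exponential in $n$.

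Here we show that compact nonsmoothness has no asymptotic cost, in two senses.

1. Let the curvature of $f$ lie between $I$ and $I+G$, with $G$ compact, and let $F$ have a directional derivative at $x^*$ with a Hölder remainder. For polynomially decaying eigenvalues of $G$, the deterministic worst-case evaluation complexity in infinite dimensions equals that of linear equations, **including the leading constant**. For exponential decay the two have the same order (Theorems 3.7 and 3.8).
2. Let $F$ be a self-adjoint operator plus a map with relatively compact difference quotients, and let $F$ be directionally differentiable at $x^*$. Given a set containing the essential spectrum, every convergence factor above the CG factor of that set is attainable (Theorem 4.2). In particular, the superlinear convergence found by Hayes can be attained for these nonsmooth equations.

Several ingredients come from earlier work. Jacobson and Oksman [11] used Euler's identity and values of $f$ to minimize homogeneous functions in finitely many variables. Combining a fixed-point step with a correction on an adaptively chosen subspace is the idea of the recursive projection method of Shroff and Keller [19]. Our determinant arguments are related to those used for linear bandits [1] and reduced bases [6]. The lower bound is a standard resisting-oracle construction; see Nemirovsky [13].

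All methods below are deterministic and use exact arithmetic. Cost means the number of evaluations of $F$. A list $X$ of $k$ vectors is regarded as an operator $R^k\to H$ with adjoint $X^*$, and $P_V$ is the orthogonal projector onto $V$.

We use the following fact [3, Theorem 18.15]. If $\varphi$ is convex and Fréchet differentiable, and $\langle\nabla\varphi(u)-\nabla\varphi(v),u-v\rangle\le\beta\|u-v\|^2$ for all $u,v$, then

$$\|\nabla\varphi(u)-\nabla\varphi(v)\|^2\le\beta\langle\nabla\varphi(u)-\nabla\varphi(v),u-v\rangle. \tag{5}$$

Consequently the *gradient step* $x\mapsto x-F(x)/L$ is Lipschitz with constant $1-1/L$, and it multiplies $\|F\|$ by at most that factor.

Section 2 derives the method, and Sect. 3 proves the upper and lower bounds. Section 4 treats a general linear part and gives examples. Section 5 concludes.

## 2 Proposed method and its algorithm

Near a nondifferentiable solution, difference quotients in different directions need not fit any single symmetric operator. Nevertheless, each of them gives an accurate equation of the form (3) for $x^*-x$. To see this, define

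$$E(x)=\langle F(x),x-x^*\rangle-2\big(f(x)-f(x^*)\big),\qquad \omega(r)=\sup_{0<\|d\|\le r}\frac{|E(x^*+d)|}{\|d\|^2}.$$

By Euler's identity, $E$ vanishes whenever $F(x^*+\cdot)$ is positively homogeneous, whether or not it is linear.

**Proposition 2.1** *Let $R=\|F(x)\|>0$, $\theta\in(0,1)$ and $h=\theta R$. For a unit vector $s$, put*

$$y=\frac{F(x+hs)-F(x)}{h}. \tag{6}$$

*Then*

$$|\langle y,x^*-x\rangle+\langle F(x),s\rangle|\le\delta R,\qquad \delta:=L\theta+\frac{5\,\omega(2R)}{\theta}. \tag{7}$$

*Proof* Let $\vartheta$ be the quantity (4) for the points $x$ and $x+hs$. Expanding $E$ at both points gives

$$h\big(\langle y,x^*-x\rangle+\langle F(x),s\rangle\big)=\vartheta+E(x)-E(x+hs).$$

Since $\vartheta=h\int_0^1\langle F(x)+F(x+hs)-2F(x+ths),s\rangle\,dt$, we have $|\vartheta|\le Lh^2$. The two points lie within $R$ and $2R$ of $x^*$, so $|E(x)|+|E(x+hs)|\le5\omega(2R)R^2$. Dividing by $h$ proves (7). □

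We call an evaluation of (6) a *probe*. The method fixes a base point $x$ and builds a finite-dimensional subspace $U$, with projectors $P=P_U$ and $Q=I-P$. Probe directions $s\in U$ are stored in a list $S$, and their quotients in a list $Y$. The residual of the corresponding Dai–Liao equations is

$$b(v)=Y^*(v-x)+S^*F(x).$$

When $Y^*$ is injective on $U$, let $\Pi(v)$ be the unique minimizer of $\|b\|$ on $v+U$. The iteration is $z^+=\Pi(z-F(z))$. Thus a fixed-point step determines the component in $U^\perp$, and the Dai–Liao equations determine the component in $U$.

**Algorithm 2.2** One cycle

**Step 1** Given $x$, $F(x)\neq0$, $\theta\in(0,1)$ and $0<\tau\le\tau_0:=1/(64L^4)$, set $h=\theta\|F(x)\|$ and $p=\lceil\ln\theta/\ln(2\tau)\rceil$. Set $z=x$ and $U=\{0\}$, and let $S,Y$ be empty.

**Step 2** Compute $z^+=\Pi(z-F(z))$ and evaluate $F(z^+)$. If $\|QF(z^+)\|>\tau\|z^+-z\|$, reject $z^+$ and go to Step 3. Otherwise accept it and set $z=z^+$. If $p$ points have been accepted, return $z$; if not, repeat Step 2.

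**Step 3** Enlarge $U$ by the vector $QF(z^+)$.

**Step 4** Apply the following rules until neither applies.

(a) If $\|QY\|>\sqrt\tau$, enlarge $U$ by a leading left singular vector of $QY$.

(b) Otherwise, if some unit vector $s\in U$ has $\|Y^*s\|<1/(2L)$, compute $y$ by (6), and append $s$ to $S$ and $y$ to $Y$.

**Step 5** Set $z=\Pi(z)$, evaluate $F(z)$, and go to Step 2.

The choices in Step 4 may be made by any fixed rule. The complete method has two parameters, a number $\alpha\in(0,1]$ and a positive function $\psi$.

**Algorithm 2.3** A Dai–Liao subspace method (DLS)

**Step 1** Choose $x_0$ with $\|F_0\|\le1$, using gradient steps if necessary. Set $k=0$.

**Step 2** If $F_k=0$, stop. Otherwise set $\xi_k=1+\ln(1/\|F_k\|)$, $\theta_k=e^{-\alpha\xi_k/2}$ and $\tau_k=\min\{1/(64L^4),\psi(\xi_k)\}$.

**Step 3** Run Algorithm 2.2 with $(x_k,\theta_k,\tau_k)$, obtaining $z$.

**Step 4** If $\|F(z)\|\le\frac12\|F_k\|$, set $x_{k+1}=z$. Otherwise obtain $x_{k+1}$ by $\lceil L\rceil$ gradient steps from $x_k$. Increase $k$ by one and go to Step 2.

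Every completed iteration at least halves the residual.

## 3 Convergence analysis

The complexity bounds rest on two hypotheses.

**Assumption 3.1** There is a compact self-adjoint positive semidefinite operator $G$ such that $F=\nabla f$ satisfies

$$\|u-v\|^2\le\langle F(u)-F(v),u-v\rangle\le\langle(I+G)(u-v),u-v\rangle\qquad\forall u,v\in H.$$

The $j$th largest eigenvalue of $G$ is at most $\lambda_j$, where $\lambda_1\ge\lambda_2\ge\cdots\to0$. We take $L=1+\lambda_1$.

**Assumption 3.2** $F$ is directionally differentiable at $x^*$, and for some $M\ge0$ and $\alpha\in(0,1]$,

$$\|F(x^*+d)-F'(x^*;d)\|\le M\|d\|^{1+\alpha}\qquad\forall d\in H.$$

The derivative $F'(x^*;d)$ need not be linear in $d$. Since $F$ is Lipschitz, a bound for small $d$ implies one for all $d$ with a larger $M$. The method uses neither $G$ nor $M$.

In the formula $E(x^*+d)=\langle F(x^*+d),d\rangle-2\int_0^1\langle F(x^*+td),d\rangle\,dt$, the positively homogeneous part cancels. Hence Assumption 3.2 gives

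$$\omega(r)\le2Mr^\alpha. \tag{8}$$

In this section $K=F-I$.

**Lemma 3.3** *Suppose Assumption 3.1 holds. For $z\ne z'$, put*

$$v=\frac{z'-z}{\|z'-z\|},\qquad w=\frac{K(z')-K(z)}{\|z'-z\|}.$$

*Then $w=G^{1/2}g$ for some $g$ with $\|g\|^2\le\langle w,v\rangle\le\lambda_1$.*

*Proof* For $\eta>0$, apply (5) to the convex function $f-\frac12\|\cdot\|^2$ in the inner product $\langle(G+\eta I)\cdot,\cdot\rangle$, with $\beta=1$. This gives $\langle(G+\eta I)^{-1}w,w\rangle\le\langle w,v\rangle$. Let $\eta\downarrow0$ and use the spectral theorem. The last inequality follows from Assumption 3.1. □

**Lemma 3.4** *At any execution of Step 2 of Algorithm 2.2, let $z,z'$ be fixed points of $\Pi$. Then*

$$\|P(z'-z)\|\le2L\sqrt\tau\,\|Q(z'-z)\|, \tag{9}$$

$$\|P(z-x^*)\|\le2L\big(\sqrt\tau\,\|Q(z-x^*)\|+\|b(x^*)\|\big). \tag{10}$$

*The current point $z$ and the trial point $z^+$ are fixed points of $\Pi$, and*

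$$QF(z^+)=Q\big(K(z^+)-K(z)\big). \tag{11}$$

*Proof* At Step 2 we have $\|QY\|\le\sqrt\tau$ and $\|Y^*u\|\ge\|u\|/(2L)$ for $u\in U$. In particular, $\Pi$ is well defined.

If $\Pi(z)=z$, the normal equations say that $b(z)\perp Y^*U$. With $e=z-x^*$,

$$b(z)=Y^*Pe+Y^*Qe+b(x^*).$$

Taking the inner product with $Y^*Pe$ gives $\|Y^*Pe\|\le\|Y^*Qe+b(x^*)\|$, which implies (10). The same argument applied to $b(z')-b(z)=Y^*(z'-z)$ gives (9).

The map $\Pi$ is idempotent and is initially the identity. By Step 5, both $z$ and $z^+$ are therefore fixed points. Finally, $Qz^+=Q(z-F(z))=-QK(z)$, which is (11). □

The next lemma bounds all work spent on the subspace. Put $\bar\lambda_j=(\lambda_1\cdots\lambda_j)^{1/j}$, a nonincreasing sequence with limit zero, and let

$$n(\tau)=\#\{j\ge1:\ \bar\lambda_j\ge\tau/(8L)^3\}.$$

**Lemma 3.5** *Under Assumption 3.1, Algorithm 2.2 terminates. It makes at most $n(\tau)$ rejections and at most $6n(\tau)$ probes.*

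*Proof* Consider any moment of the cycle. Let $n_1$ and $n_2$ be the numbers of enlargements made so far in Step 3 and Step 4(a), respectively. Let $n=n_1+n_2=\dim U$, and let $k$ be the number of probes.

*Rejections.* By (11), a rejected point differs from $z$. At the $i$th rejection, let $v_i$ and $w_i=G^{1/2}g_i$ be given by Lemma 3.3 for $z,z^+$. Put $a_i=\|Qw_i\|$, using the projector at that time. By (11), $a_i>\tau$. By (9),

$$\|g_i\|^2\le\langle Qw_i,v_i\rangle+\langle w_i,Pv_i\rangle\le a_i+2L\sqrt{\lambda_1\tau}\,\|g_i\|.$$

It follows that $\|g_i\|^2\le2a_i+4L^3\tau\le6L^3a_i$.

Step 3 places $w_i$ in $U$. Hence the distance from $w_i$ to the span of its predecessors is at least $a_i$, and

$$\prod_{i\le n_1}a_i^2\le\det\big(\langle w_i,w_j\rangle\big)_{i,j\le n_1}\le\prod_{i\le n_1}\lambda_i\|g_i\|^2\le\prod_{i\le n_1}6L^3\lambda_ia_i.$$

The middle inequality uses Hadamard's inequality and the fact that $G^{1/2}$ multiplies $n_1$-dimensional volumes by at most $(\lambda_1\cdots\lambda_{n_1})^{1/2}$. If $n_1\ge1$, we obtain $\bar\lambda_{n_1}\ge\tau/(6L^3)$. Thus $n_1\le n(\tau)$.

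*Probes.* For a list $X$, a closed subspace $V$ and $\mu>0$, define

$$\Delta_\mu(X,V)=\det(I+\mu^{-1}X^*P_VX).$$

This is nondecreasing in $V$. By the rank-one determinant formula, appending a vector $w$ to $X$ multiplies it by

$$1+\sup_{0\ne u\in V}\frac{\langle u,w\rangle^2}{\mu\|u\|^2+\|X^*u\|^2}, \tag{12}$$

where an empty supremum is zero.

Take $\mu=1/(4L^2)$. A probe satisfies $\langle s,y\rangle\ge1$ and $\|Y^*s\|^2<\mu$, so it multiplies $\Delta_\mu(Y,U)$ by at least $1+2L^2$. The matrix $\mu^{-1}Y^*PY$ has rank at most $n$ and trace at most $4L^4k$. For $n\ge1$ and $t=k/n$, the arithmetic–geometric mean inequality gives

$$(1+2L^2)^t\le1+4L^4t.$$

The left side minus the right side is convex in $t$, zero at $0$ and positive at $3$. Hence $k\le3n$. This also holds when $n=0$.

*Enlargements in Step 4(a).* Put $W=Y-S$, so that $QW=QY$. For $\eta>0$, consider the ratio

$$\Delta_{L\eta}(W,H)\big/\Delta_{L\eta}(W,U^\perp),$$

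which is initially $1$. By (12), a probe does not decrease it. Neither does Step 3. Step 4(a) removes the largest singular value of $QW$, and so multiplies the ratio by more than $\tau/(L\eta)$. Therefore

$$(\tau/(L\eta))^{n_2}\le\Delta_{L\eta}(W,H).$$

By Lemma 3.3, $W=G^{1/2}Z$, where each of the $k$ columns of $Z$ has squared norm at most $L$. Let $C=\max\{I,G/\eta\}$ in the sense of functional calculus. Then $C-I$ has finite rank, and

$$\Delta_{L\eta}(W,H)\le\det\big(I+L^{-1}C^{1/2}ZZ^*C^{1/2}\big)\le\det C\cdot\det(I+L^{-1}ZZ^*)\le e^k\det C.$$

If $n_2\le n_1$, then $n_2\le n(\tau)$ already. Otherwise $k\le6n_2$, and for $\eta>\lambda_{n_2}$ the last two displays give

$$(\tau/L)^{n_2}\le e^{6n_2}\prod_{j\le n_2}\max\{\eta,\lambda_j\}.$$

Letting $\eta\downarrow\lambda_{n_2}$ yields $\bar\lambda_{n_2}\ge\tau/(e^6L)$. Since $e^6<8^3$, again $n_2\le n(\tau)$.

Thus $k\le6n(\tau)$. Every operation is performed a bounded number of times, so the cycle terminates. □

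**Theorem 3.6** *Under Assumption 3.1, Algorithm 2.2 uses at most $p+8n(\tau)$ evaluations. With $\delta$ as in (7), its accepted points $z_1,\dots,z_p$ satisfy*

$$\|F(z_j)\|\le L\Big((2\tau)^j+10L^2\sqrt{n(\tau)}\,\delta\Big)\|F(x)\|. \tag{13}$$

*Proof* An acceptance or a probe costs one evaluation, and a rejection together with Step 5 costs two. Lemma 3.5 gives the count. By (7), throughout the cycle,

$$\|b(x^*)\|\le\nu:=\sqrt{6n(\tau)}\,\delta\|F(x)\|.$$

At an acceptance, put $e=z-x^*$ and $e^+=z^+-x^*$. From (2),

$$\|e^+\|^2\le\langle F(z^+),e^+\rangle\le\|QF(z^+)\|\,\|e^+\|+L\|e^+\|\,\|Pe^+\|.$$

The acceptance test and (10) now give

$$\|e^+\|\le\tau(\|e^+\|+\|e\|)+2L^2(\sqrt\tau\,\|e^+\|+\nu).$$

Here $\tau\le\frac1{64}$ and $2L^2\sqrt\tau\le\frac14$. Also $\|e\|\le\frac54\|Qe\|+2L\nu$ by (10). Rearranging,

$$\|e^+\|\le2\tau\|Qe\|+3L^2\nu.$$

Steps 3–5 do not increase $\|Q(z-x^*)\|$, because they enlarge $U$ and then move $z$ parallel to $U$. With $z_0=x$, it follows that

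$$\|z_j-x^*\|\le2\tau\|z_{j-1}-x^*\|+3L^2\nu.$$

Hence $\|z_j-x^*\|\le(2\tau)^j\|F(x)\|+4L^2\nu$, which implies (13). □

Estimate (13) is not asymptotic and does not involve the dimension. The error $\delta$ of the Dai–Liao equations is amplified only polynomially in $L$ and $n(\tau)$.

We now state the main result. Let $N(\varepsilon)$ be the number of evaluations made until one has norm at most $\varepsilon$.

**Theorem 3.7** *Suppose Assumptions 3.1 and 3.2 hold and $\|F_0\|\le1$. Run Algorithm 2.3 with the exponent $\alpha$ of Assumption 3.2. Let $a,c,c_0>0$.*

*(i) If $\lambda_j=c_0j^{-a}$ and $\psi(\xi)=\xi^{-a}\ln^{2a}(1+\xi)$, then*

$$N(\varepsilon)\le(1+o(1))\,\frac{\ln(1/\varepsilon)}{a\ln\ln(1/\varepsilon)}.$$

*(ii) If $\lambda_j=c_0\exp(-cj^a)$ and $\psi(\xi)=\exp(-\xi^{a/(1+a)})$, then $N(\varepsilon)=O\big((\ln(1/\varepsilon))^{1/(1+a)}\big)$.*

*(iii) If $\lambda_j=0$ for $j>r$ and $\psi(\xi)=\frac12e^{-\xi}$, then $N(\varepsilon)\le(8r+1)\dfrac{\ln\ln(1/\varepsilon)}{\ln(1+\alpha/3)}+O(1)$.*

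*These bounds hold as $\varepsilon\to0$, uniformly over all $H$ and $F$ with the given $(\lambda_j)$, $M$ and $\alpha$.*

*Proof* All constants below depend only on $(\lambda_j)$, $M$ and $\alpha$. Let $p_k$ be the value of $p$ in iteration $k$.

In case (i), $\bar\lambda_j\le c_0(e/j)^a$, so $n(\tau_k)=O(\xi_k/\ln^2(1+\xi_k))$. In case (ii), $\bar\lambda_j\le c_0\exp(-cj^a/(1+a))$, so both $n(\tau_k)$ and $p_k$ are $O(\xi_k^{1/(1+a)})$. In case (iii), $n(\tau_k)\le r$ and $p_k=1$. In all cases $n(\tau_k)$ and $p_k$ are $O(\xi_k)$.

By (8), $\omega(2\|F_k\|)=O(\theta_k^2)$, so $\delta=O(\theta_k)$. Since $(2\tau_k)^{p_k}\le\theta_k<(2\tau_k)^{p_k-1}$, estimate (13) gives a constant $c_1$ such that

$$\|F(z_{p_k})\|\le c_1\sqrt{\xi_k}\,\theta_k\|F_k\|,\qquad \|F(z_j)\|\le c_1\sqrt{\xi_k}\,(2\tau_k)^{j-1}\|F_k\|\quad(1\le j\le p_k). \tag{14}$$

By the first inequality, there is a constant $\xi_*$ such that, whenever $\xi_k\ge\xi_*$, the output of the cycle becomes $x_{k+1}$ and

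$$\xi_{k+1}\ge(1+\alpha/3)\xi_k. \tag{15}$$

Here $\xi_{k+1}=\infty$ if $F_{k+1}=0$. Since every iteration halves the residual, the iterations with $\xi_k<\xi_*$ cost $O(1)$ in total.

Put $\xi=1+\ln(1/\varepsilon)$. It remains to count the iterations with $\xi_*\le\xi_k<\xi$. By (15), there are at most $1+\ln\xi/\ln(1+\alpha/3)$ of them. This proves (iii), and summing a geometric series proves (ii).

In case (i), the iterations with $\xi_k\le\xi/\ln^2\xi$ cost $O(\xi/\ln^2\xi)$ in total. The sum of $8n(\tau_k)$ over the remaining iterations has the same bound. For those remaining iterations,

$$\ln\frac1{2\tau_k}\ge a\ln\xi-O(\ln\ln\xi).$$

Let $j_k$ be the number of points accepted in iteration $k$ up to the time when the tolerance is first met. If $j_k\ge2$, then $\|F(z_{j_k-1})\|>\varepsilon$. Applying the second inequality of (14) with $j=j_k-1$ and with $j=p_k$ gives

$$(j_k-2)\ln\frac1{2\tau_k}\le\min\{\xi,\xi_{k+1}\}-\xi_k+O(\ln\xi).$$

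This is also true when $j_k<2$. The differences on the right telescope, and there are $O(\ln\xi)$ terms. Hence $\sum j_k\le(1+o(1))\xi/(a\ln\xi)$, which proves (i). □

Linear equations already force these rates in cases (i) and (ii).

**Theorem 3.8** *Let $\dim H\ge2N+1$. Consider a deterministic method that evaluates $F$ at points $x_0=0,x_1,x_2,\dots$, each chosen from the earlier values. There is an affine $F$ satisfying Assumptions 3.1 and 3.2, with $\|F(0)\|=1$, such that*

$$\min_{j\le N}\|F(x_j)\|\ge\prod_{i=1}^N\frac{\lambda_i}{4L}.$$

*Consequently, in infinite dimensions, the leading term in Theorem 3.7(i) and the order in Theorem 3.7(ii) are optimal.*

*Proof* For orthonormal vectors $u_1,\dots,u_{N+1}$, define

$$Gx=\frac14\sum_{i=1}^N\lambda_i\langle u_i-u_{i+1},x\rangle(u_i-u_{i+1}),\qquad F(x)=x+Gx-u_1.$$

The list with columns $u_i-u_{i+1}$ has norm at most $2$, so the $i$th eigenvalue of $G$ is at most $\lambda_i$. Both assumptions hold.

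Fix $u_1$. When the method selects $x_j$, choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j,x_1,\dots,x_j$. Then $F(x_j)$ depends only on $u_1,\dots,u_{j+1}$, so the answers are consistent with all later choices. Each $x_j$ with $j\le N$ is orthogonal to $u_{N+1}$.

On the span of the $u_i$, the operator $I+G$ is tridiagonal, and its determinant is at most $L^N$. By Cramer's rule,

$$\|F(x_j)\|\ge\|x_j-x^*\|\ge|\langle x^*,u_{N+1}\rangle|=\frac{\prod_{i\le N}(\lambda_i/4)}{\det(I+G)}\ge\prod_{i\le N}\frac{\lambda_i}{4L}.$$

The last product is $\exp(-aN\ln N+O(N))$ in case (i), and $\exp(-O(N^{1+a}))$ in case (ii). Requiring it to be at most $\varepsilon$ gives the stated optimality. □

## 4 General linear part and examples

We now drop Assumptions 3.1 and 3.2 and keep (2). Instead, assume that

$$F=A+K,\qquad \mathcal D=\Big\{\frac{K(u)-K(v)}{\|u-v\|}:u\ne v\Big\}\ \text{is relatively compact}, \tag{16}$$

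where $A$ is bounded and self-adjoint. The map $K$ need not be monotone, and the method cannot evaluate $A$ and $K$ separately. By Lemma 3.3, Assumption 3.1 implies (16) with $A=I$.

**Lemma 4.1** *If (16) holds and $F$ is directionally differentiable at $x^*$, then $\omega(r)\to0$ as $r\to0$.*

*Proof* Take $t_i\downarrow0$ and unit vectors $d_i$. It suffices to show that $E(x^*+t_id_i)/t_i^2\to0$ along a subsequence. We may therefore assume that $d_i$ converges weakly to some $d$. Put

$$k_i(v)=t_i^{-2}\big(f(x^*+t_iv)-f(x^*)\big)-\tfrac12\langle Av,v\rangle.$$

Then $\nabla k_i(v)=(K(x^*+t_iv)-K(x^*))/t_i\in\|v\|\mathcal D$. For $\sigma\in[1,2]$, compactness gives

$$|k_i(\sigma d_i)-k_i(\sigma d)|\le4\sup_{w\in\mathcal D}|\langle w,d_i-d\rangle|\to0.$$

By dominated convergence, $k_i(\sigma d)\to\beta\sigma^2$, where $\beta=\frac12\langle K'(x^*;d),d\rangle$.

Thus $\phi_i(\sigma):=k_i(\sigma d_i)\to\beta\sigma^2$ on $[1,2]$. The derivatives $\phi_i'$ are uniformly Lipschitz, so $\phi_i'(1)\to2\beta$. Hence $E(x^*+t_id_i)/t_i^2=\phi_i'(1)-2\phi_i(1)\to0$. □

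For a nonempty compact set $\Sigma\subset(0,\infty)$, define

$$\rho(\Sigma)=\inf\Big\{\max_{t\in\Sigma}|q(t)|^{1/\ell}:\ \ell\ge1,\ q(t)=\prod_{i=1}^\ell(1-a_it),\ a_i\in R\Big\}.$$

Complex $a_i$ give the same value, since $|1-a_it|\ge|1-t\operatorname{Re}a_i|$. So $\rho(\Sigma)$ is the classical asymptotic CG factor of $\Sigma$ [14]. It equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for an interval with endpoint ratio $\kappa$, and it is zero for a finite set.

Let $r_N$ be the smallest residual norm among the first $N$ evaluations.

**Theorem 4.2** *Suppose $F=\nabla f$ satisfies (2) and (16) and is directionally differentiable at $x^*$. Let $\Sigma$ contain the essential spectrum of $A$. For each $\rho\in(\rho(\Sigma),1)$, there is a method depending only on $L,\Sigma,\rho$ and using only values of $F$ such that, from every starting point,*

$$\limsup_{N\to\infty}r_N^{1/N}\le\rho.$$

*If $\rho(\Sigma)=0$, a single method depending only on $L$ and $\Sigma$ achieves $r_N^{1/N}\to0$.*

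*Proof* We may assume that no evaluated residual is zero.

*The basic iteration.* By taking a power of a nearly optimal polynomial, choose $q$, $\ell$ and $\tau>0$ with $\max_\Sigma|q|<\tau$ and $8\tau<\rho^\ell$. Let $\Phi$ be the composition of the $\ell$ steps $z\mapsto z-a_iF(z)$, and put $\Lambda=\prod_i(1+|a_i|L)$. All errors during these steps are at most $\Lambda\|z-x^*\|$.

By (16), the vector $\Phi(z)-x^*-q(A)(z-x^*)$ is $\|z-x^*\|$ times an element of a fixed compact set. By the spectral theorem, $q(A)$ is a finite-rank operator plus an operator of norm at most $\tau$. So there is a compact set $\mathcal C$ such that

$$v(z):=\frac{\Phi(z)-x^*}{\|z-x^*\|}\quad\text{satisfies}\quad\operatorname{dist}(v(z),\mathcal C)\le\tau\qquad\forall z\ne x^*. \tag{17}$$

*A Dai–Liao equation in a prescribed direction.* Fix $x$ and $\theta$, and put $R=\|F(x)\|$. Let $D(s)$ be the quotient (6), extended from unit vectors by positive homogeneity. Given a unit vector $u$, set $s_0=u$ and $s_{i+1}=s_i-D(s_i)/L$. The contraction property of the gradient step gives $\|s_i\|\le(1-1/L)^i$. Define

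$$y=\frac1L\sum_{i<J}D(s_i)=u-s_J,\qquad c=-\frac1L\sum_{i<J}\langle F(x),s_i\rangle.$$

These cost at most $J$ evaluations. By (7) and $\sum_i\|s_i\|\le L$,

$$\|y-u\|\le(1-1/L)^J,\qquad|\langle y,x^*-x\rangle-c|\le\delta R. \tag{18}$$

*The method.* It keeps a point $x$ and an orthonormal list $u_1,\dots,u_n$, initially empty. Let $Q$ project onto the orthogonal complement of the list. Choose positive integers $J,p$ and then $\theta\in(0,1)$, as functions of $n$, so that

$$\sqrt n\,\Lambda(1-1/L)^J\le\tau,\qquad2L(7\tau)^p\le\rho^{\,nJ+p\ell+1},\qquad16L\sqrt n\,\theta\le(7\tau)^p.$$

In one round, compute $(y_i,c_i)$ for each $u_i$. Set $z_0=x$ and

$$z_{j+1}=\Phi(z_j)-\sum_{i\le n}\big(\langle y_i,\Phi(z_j)-x\rangle-c_i\big)u_i\qquad(0\le j<p).$$

The round is *successful* if $\|F(z_p)\|\le2L(7\tau)^pR$. In that case replace $x$ by $z_p$.

Otherwise, take gradient steps from $x$ until reaching a point $\tilde x$ with

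$$\|F(\tilde x)\|\le\frac{\tau}{4L\Lambda}\min_{j<p}\|F(z_j)\|.$$

Then $\|\tilde x-x^*\|\le\tau\|z_j-x^*\|/(4\Lambda)$ for $j<p$. Consequently the computable vectors $\tilde v_j=(\Phi(z_j)-\tilde x)/\|z_j-\tilde x\|$ satisfy $\|\tilde v_j-v(z_j)\|\le\tau$. If $\|Q\tilde v_j\|>5\tau$ for some $j$, append one such $Q\tilde v_j$, normalized, to the list. In either case replace $x$ by $\tilde x$.

*Analysis.* The vectors $\tilde v_j$ used for appending are more than $5\tau$ apart, and each is within $2\tau$ of $\mathcal C$ by (17). Compactness allows only finitely many. Thus $n,J,p,\theta$ are eventually constant.

Every round multiplies $R$ by at most $\max\{\rho,\frac12\}$, so $R\to0$. By Lemma 4.1, eventually $\delta\le2L\theta$.

Suppose a later round were unsuccessful. It appends nothing, so $\|Qv(z_j)\|\le6\tau$ for all $j<p$. By (18),

$$\|z_{j+1}-x^*\|\le\|Q(\Phi(z_j)-x^*)\|+\tau\|z_j-x^*\|+\sqrt n\,\delta R\le7\tau\|z_j-x^*\|+\sqrt n\,\delta R.$$

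Since $7\tau<\frac78$, this yields

$$\|z_p-x^*\|\le(7\tau)^pR+8\sqrt n\,\delta R\le2(7\tau)^pR.$$

The round would then be successful, a contradiction. So all late rounds are successful. Each uses at most $nJ+p\ell+1$ evaluations and multiplies $R$ by at most $\rho^{nJ+p\ell+1}$. This proves the first assertion.

If $\rho(\Sigma)=0$, interleave the methods for $\rho_i=\exp(-4^i)$, $i\ge1$. Give the $N$th evaluation to method $i$ when $N$ is an odd multiple of $2^{i-1}$. Method $i$ receives a fraction $2^{-i}$ of the evaluations, so $\limsup r_N^{1/N}\le\exp(-2^i)$ for every $i$. □

The hypotheses hold for the following standard problems.

**Problem 4.3** Let $B:X\to H$ be a compact operator between Hilbert spaces, let $v_0\in H$, and let $g$ be proper, closed and convex. The minimizer of

$$\tfrac12\|Bu-v_0\|^2+\tfrac12\|u\|^2+g(u)$$

is $u^*=\operatorname{prox}_g(B^*x^*)$, where $x^*$ solves

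$$F(x)=x+B\operatorname{prox}_g(B^*x)-v_0=0.$$

The proximal map is a monotone nonexpansive gradient, so Assumption 3.1 holds with $G=BB^*$. The relevant eigenvalues are thus those of the linear problem with $g=0$. If $\operatorname{prox}_g$ is directionally differentiable at $B^*x^*$, Theorem 4.2 with $\Sigma=\{1\}$ gives superlinear convergence.

**Problem 4.4** In Problem 4.3, let $X=L^2(\Omega)$ with $\Omega$ of finite measure. Let $g$ be a nonnegative multiple of the $L^1$ norm plus the indicator of constant box constraints, as in sparse optimal control. Then $\operatorname{prox}_g$ acts pointwise through a piecewise affine function with a finite set $\Gamma$ of break points. It is directionally differentiable by dominated convergence.

Suppose in addition that $B^*:H\to L^\infty(\Omega)$ is bounded and

$$\operatorname{meas}\{0<\operatorname{dist}(B^*x^*,\Gamma)\le t\}=O(t^{2\alpha}).$$

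For small $d$, the pointwise remainder is supported on this set with $t=\|B^*d\|_\infty$, and is at most $2t$. Hence Assumption 3.2 holds. The set on which $B^*x^*\in\Gamma$ may have positive measure, so strict complementarity is not required.

## 5 Conclusion

For the gradient equations studied here, the Dai–Liao condition remains accurate for the true error even when there is no Jacobian at the solution. Imposing it on an adaptively chosen subspace recovers the dimension-independent behavior of linear CG from values of $F$ alone. Under Assumptions 3.1 and 3.2, the evaluation count has the optimal leading term for polynomial eigenvalue decay and the optimal order for exponential decay. Without a remainder estimate, every factor above the CG factor of a known essential spectrum is still attainable.

These results count evaluations in exact arithmetic, and no numerical experiments are reported. A cycle of DLS stores $O(1+n(\tau))$ vectors. We do not know whether the same rates are possible with a fixed number of stored vectors.
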